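# Generating Features for Control When Only the Optimal Value Function Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method for generating basis functions from Bellman errors that solves the control problem from one batch of off-policy data, with polynomially many calls to a supervised learner. Under a bounded-density condition on the data, the learner's class need only approximate the optimal value function. It need not approximate any Bellman error or backup. The method places a dead zone on the learner's output. We also give evidence that convex fitting cannot do the same job: even when the optimal value function lies in the span of a given basis, a polynomial-time algorithm would learn $k$-sparse noisy parities in time $n^{O(\sqrt k)}$.

## 1. Introduction

A supervised learner needs its hypothesis class to contain something close to the target. Value-function approximation has usually needed much more. Its target is never observed, and the functions fitted along the way can be far more complicated than the target itself.

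Two lines of work bear on this difficulty. The first builds a representation from Bellman Error Basis Functions, or BEBFs (Keller et al., 2006; Parr et al., 2007). For an uncontrolled chain weighted by its stationary distribution, Parr et al. showed that a learned feature helps if it is within an angle $\cos^{-1}(\gamma)$ of the Bellman error. They left open policy improvement, other weightings, and sample complexity. Later guarantees for such methods also depend on how well the Bellman errors can be fitted (Geramifard et al., 2013; Tosatto et al., 2017; Xia & Wainwright, 2022). The second line is statistical. Xie and Jiang (2021) proved that, with sufficiently exploratory data, it is enough for the class to contain the optimal Q-function $Q^*$. Their algorithm compares every pair of functions in the class, which takes time exponential in the number of parameters.

Our main contribution is to obtain a guarantee of the second kind from an algorithm of the first kind. We generate features by fitting temporal-difference (TD) errors, and the learner may be weak. The number of features is polynomial in the horizon and in a coverage coefficient, logarithmic in the accuracy, and independent of the number of states. The only assumption on the class is that one member is close to $Q^*$ in mean square. To our knowledge, this is the first polynomial reduction from batch control to supervised learning under that assumption.

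The fitting problem that we pose is not convex, and our second contribution explains why. One might expect feature discovery to be finished once $Q^*$ is in the span of the basis. Under a standard conjecture about noisy parities, we show that control remains intractable at that point, even with discount $1/2$ and good coverage. Thus, no polynomial-time combination of linear regressions and linear fixed point computations can replace our learner.

## 2. Formal Framework and Notation

We consider a Markov decision process (MDP) with a finite but arbitrarily large state space, $m$ actions, random rewards in $[0,1]$ with mean $R(s,a)$, and discount $\gamma<1$. Let $H=1/(1-\gamma)$. The Bellman operator is

$$(TQ)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').$$

Its fixed point $Q^*$ takes values in $[0,H]$. We write $Q^\pi$ for the Q-function of a policy $\pi$.

The data are $N$ independent samples $(s_i,a_i,r_i,s_i')$. The pair $(s_i,a_i)$ has distribution $\mu$, and the reward and next state come from the MDP. We assume a known $C$ such that

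$$P(s'|s,a)\le C\,\mu(s',a')\qquad\text{for all }s,a,s',a'. \tag{1}$$

This is the state-action form of a condition of Munos (2003), now called *pushforward concentrability*. It follows from the coverage assumption of Xie and Jiang (2021). Bounding only the densities of policy occupancies would not suffice for our purpose, even with unlimited computation (Foster et al., 2022).

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm weighted by $\mu$. A subscript $N$ replaces $\mu$ by the average over the samples. The class $\mathcal F$ consists of functions from state-action pairs to $[0,H]$. It need not be linear or convex.

## 3. Basis Expansion

Suppose that $Q$ is our current estimate and that we wish to fit $Y=T\bar Q$, the backup of an earlier estimate. When $Q=\bar Q$, the residual $Y-Q$ is the Bellman error. Define the *dead zone* of width $\delta$ by

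$$Z_\delta(u)=\operatorname{sign}(u)\max(|u|-\delta,\,0).$$

A *dead-zone BEBF* is a function

$$\phi=Z_\delta(f-Q),\qquad f\in\mathcal F,$$

where $f$ is trained so that $\phi$ fits the residual. Adding $\phi$ to $Q$ moves $Q$ just far enough to be within $\delta$ of $f$ everywhere. This definition raises two questions:

- If $\mathcal F$ cannot represent the residual, why should any of these features be useful?
- What can be guaranteed when the learner is inexact and one noisy batch is reused throughout?

We take these in turn.

### 3.1. Exact Bellman Errors

If $Y$ is within $\delta$ of $Q^*$, then the residual has the correct sign wherever $Q$ is wrong by more than $\delta$. The dead zone discards all other points.

**Lemma 3.1** *Let $\|Y-Q^*\|_\infty\le\delta$ and $\phi=Z_\delta(f-Q)$. Then*

$$\langle Y-Q,\phi\rangle\ge\|\phi\|\,\big(\|\phi\|-\|f-Q^*\|\big).$$

*The same holds for the empirical inner product and norm.*

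**Proof:** Where $\phi>0$, we have $\phi=f-Q-\delta$, so

$$Y-Q\ge Q^*-\delta-Q=\phi-(f-Q^*).$$

Where $\phi<0$, we similarly have $Y-Q\le\phi-(f-Q^*)$. Hence $(Y-Q)\phi\ge\phi^2-(f-Q^*)\phi$ at every point. Average and apply the Cauchy–Schwarz inequality. ∎

The next lemma shows that the coverage coefficient multiplies only the error outside the dead zone.

**Lemma 3.2** *For any $Q$ and $\delta\ge0$, let $E=\delta+\sqrt C\,\|Z_\delta(Q^*-Q)\|$, and let $\pi$ be greedy for $Q$. Then*

$$\|Q-Q^*\|\le E,\qquad \|TQ-Q^*\|_\infty\le\gamma E,\qquad \|Q^*-Q^\pi\|_\infty\le2HE.$$

**Proof:** Let $g=Z_\delta(Q^*-Q)$, so that $|Q^*-Q|\le\delta+|g|$. Since $C\ge1$, this gives the first claim. By Eq. (1), $\sum_{s'}P(s'|s,a)\max_{a'}g(s',a')^2\le C\|g\|^2$. Jensen's inequality then gives

$$\sum_{s'}P(s'|s,a)\max_{a'}|Q^*-Q|(s',a')\le E. \tag{2}$$

The second claim follows because $Q^*=TQ^*$. For the third, the greedy action at $s'$ loses at most $2\max_{a'}|Q^*-Q|(s',a')$ in $Q^*$-value. Thus $\|Q^*-Q^\pi\|_\infty\le2\gamma E+\gamma\|Q^*-Q^\pi\|_\infty$. ∎

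**Corollary 3.3** *Suppose that $Q^*\in\mathcal F$ and $\|Y-Q^*\|_\infty\le\delta$. If no dead-zone BEBF, when added to $Q$, reduces $\|Y-Q\|^2$ by more than $\alpha^2$, then*

$$\|TQ-Q^*\|_\infty\le\gamma(\delta+\sqrt C\alpha).$$

**Proof:** For $\phi=Z_\delta(Q^*-Q)$, the reduction is $2\langle Y-Q,\phi\rangle-\|\phi\|^2$, which is at least $\|\phi\|^2$ by Lemma 3.1. So $\|\phi\|\le\alpha$, and Lemma 3.2 applies. ∎

Either outcome of a call to the learner is therefore useful. A success reduces the residual. A failure certifies that the next backup contracts almost as it would in value iteration, however much of the residual remains.

### 3.2. Approximation

We now replace the residual by sampled TD errors and allow a weak learner. For a target accuracy $0<\epsilon\le1$, set

$$\delta_t=H\Big(\frac{1+\gamma}{2}\Big)^t,\qquad \alpha_t=\frac{\delta_t}{10H\sqrt C}.$$

Let $J$ be the first index with $\delta_J\le\epsilon/2$. Then $\delta_J>\epsilon/4$ and $J=O(H\log(2H/\epsilon))$. We omit the subscript $t$ when it is clear.

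A *learner* receives $Q$, $\delta$, and labels $z_1\ldots z_N$ for the sampled pairs. It returns a feature from a family $\mathcal G(Q,\delta)$ of at most $G$ functions. These families are specified before the data are drawn, and each member $\phi$ must satisfy $0\le Q+\phi\le H$. For finite $\mathcal F$, the dead-zone BEBFs form such a family. Define

$$|\phi|_\alpha=\max(\|\phi\|_N,\alpha),\qquad \operatorname{score}(\phi)=\frac{\langle z,\phi\rangle_N}{|\phi|_\alpha}.$$

The learner has *edge* $\kappa\in(0,1]$ if its feature has score at least $\kappa\alpha$ whenever some $f\in\mathcal F$ satisfies

$$\|z-Z_\delta(f-Q)\|_N^2\le\|z\|_N^2-2\alpha^2. \tag{3}$$

Let $M=\lfloor3200H^2C/\kappa^2\rfloor+1$. The procedure starts from $Q=0$ and runs phases $t=0\ldots J$. Each phase has the following steps.

1. Set $\bar Q=Q$ and $y_i=r_i+\gamma\max_a\bar Q(s_i',a)$.
2. Call the learner with labels $z_i=y_i-Q(s_i,a_i)$ to obtain $\phi$.
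3. If $\operatorname{score}(\phi)<\kappa\alpha$, reject $\phi$ and end the phase.
4. Otherwise replace $Q$ by $Q+w\phi$, where $w$ is the power of two with $\kappa\alpha/2<w|\phi|_\alpha\le\kappa\alpha$. Return to step 2 unless this phase has made $M$ calls.

Since $w\le1$, the estimate stays in $[0,H]$. The work outside the learner consists mainly of evaluating each feature at the $N(m+1)$ pairs appearing in the data. Step 3 is a version of the dot-product test that Parr et al. (2007) proposed for noiseless domains.

Informally, our main result says that this procedure succeeds whenever $\mathcal F$ can approximate $Q^*$.

**Theorem 3.4** *Assume Eq. (1), a learner with edge $\kappa$, and some $f^*\in\mathcal F$ with*

$$\|f^*-Q^*\|\le\frac{\epsilon}{320H\sqrt C}.$$

*The procedure makes $O(H^3C\kappa^{-2}\log(2H/\epsilon))$ calls to the learner. A batch of size*

$$N=\tilde O\Big(\frac{H^7C^2\log(2G/\eta)}{\kappa^4\epsilon^2}\Big)$$

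*suffices for its output $Q$ and greedy policy $\pi$ to satisfy, with probability at least $1-\eta$,*

$$\|Q-Q^*\|\le\epsilon,\qquad\|Q^*-Q^\pi\|_\infty\le2H\epsilon.$$

*Here $\tilde O$ hides logarithmic factors in $H$, $C$, $1/\kappa$ and $1/\epsilon$.*

**Proof:** There are at most $K=(J+1)M$ calls, which gives the first claim.

*Sampling error.* Let $\mathcal Q$ contain every function obtainable from $0$ by at most $K$ updates. An update is specified by an index $t$, a member of $\mathcal G(Q,\delta_t)$, and a power of two in $(\kappa\alpha_J/(2H),1]$. This set does not depend on the data, contains every iterate, and has $\log|\mathcal Q|=\tilde O(K\log2G)$.

Put $\sigma=\kappa\alpha_J/8$. We require the following for all $\bar Q,Q\in\mathcal Q$, all $\delta\in\{\delta_0\ldots\delta_J\}$, and all $\phi\in\mathcal G(Q,\delta)\cup\{Z_\delta(f^*-Q)\}$, with $y$ computed from $\bar Q$:

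$$|\langle y-T\bar Q,\phi\rangle_N|\le\sigma\|\phi\|_N, \tag{4}$$

$$\|Z_\delta(Q^*-Q)\|\le2\|Z_\delta(Q^*-Q)\|_N+\sigma, \tag{5}$$

$$\|f^*-Q^*\|_N\le2\|f^*-Q^*\|+\sigma. \tag{6}$$

Each instance fails with probability at most $2\exp(-N\sigma^2/(4H^2))$, for the following reasons.

- For (4), condition on the sampled pairs. The $y_i$ are independent, lie in $[0,H]$, and have means $T\bar Q(s_i,a_i)$. Hoeffding's inequality gives the bound $2\exp(-2N\sigma^2/H^2)$.
- For (5), let $g=Z_\delta(Q^*-Q)$. We may assume $\|g\|>\sigma$. By the Chernoff bound, the sample mean of $g^2/H^2$ is below a quarter of its expectation with probability at most $\exp(-9N\sigma^2/(32H^2))$.
- For (6), the sample mean of a $[0,1]$ variable exceeds $v$ with probability at most $(e/4)^{Nv}$, provided $v$ is at least four times its expectation. Take $v=(2\|f^*-Q^*\|+\sigma)^2/H^2$.

There are at most $|\mathcal Q|^2(J+1)(G+3)$ instances. Since $\alpha_J>\epsilon/(40H\sqrt C)$, the stated $N$ makes all of them hold with probability at least $1-\eta$. Assume that they do. The hypothesis gives $\|f^*-Q^*\|\le\alpha_J/8$, so in every phase

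$$\sigma\le\kappa\alpha/8,\qquad\|f^*-Q^*\|_N\le3\alpha/8. \tag{7}$$

We show by induction that phase $t$ begins with

$$\|T\bar Q-Q^*\|_\infty\le\delta_t,\qquad\|\bar Q-Q^*\|_N\le3\delta_t. \tag{8}$$

Both hold at $t=0$ because $\delta_0=H$.

*The phase ends with a rejection.* Let $B=T\bar Q-Q$. By (8), $\|B\|_N\le4\delta$ at the start of the phase. Since $z-B=y-T\bar Q$ on the samples, (4) and (7) show that an accepted feature satisfies $\langle B,\phi\rangle_N\ge\frac78\kappa\alpha|\phi|_\alpha$. With $u=w|\phi|_\alpha\in(\kappa\alpha/2,\kappa\alpha]$, the update reduces $\|B\|_N^2$ by

$$2w\langle B,\phi\rangle_N-w^2\|\phi\|_N^2\ge\tfrac74\kappa\alpha u-u^2\ge\tfrac12\kappa^2\alpha^2.$$

At most $32\delta^2/(\kappa\alpha)^2<M$ features are therefore accepted.

*A rejection certifies progress.* At the rejection, (3) must fail for $f^*$. Writing $\phi^*=Z_\delta(f^*-Q)$, and using Lemma 3.1 with (4) and (7),

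$$2\alpha^2>2\langle z,\phi^*\rangle_N-\|\phi^*\|_N^2\ge\|\phi^*\|_N^2-\alpha\|\phi^*\|_N.$$

Hence $\|\phi^*\|_N<2\alpha$. The map $Z_\delta$ is 1-Lipschitz, so (7) and then (5) give

$$\|Z_\delta(Q^*-Q)\|_N\le\tfrac{19}{8}\alpha,\qquad\|Z_\delta(Q^*-Q)\|\le5\alpha.$$

The quantity $E$ in Lemma 3.2 is thus at most $\delta_t(1+1/(2H))$. Consequently,

$$\|TQ-Q^*\|_\infty\le\Big(\gamma+\frac{1-\gamma}2\Big)\delta_t=\delta_{t+1}.$$

Also, $\|Q-Q^*\|_N\le\delta_t+\frac{19}8\alpha_t\le\frac32\delta_t\le3\delta_{t+1}$. This proves (8) for the next phase. After phase $J$ we have $E\le\frac32\delta_J\le\epsilon$, and Lemma 3.2 completes the proof. ∎

The learner can be built from either of two familiar supervised problems.

**Corollary 3.5** *Let $\mathcal F$ be finite.*

*(a) Minimizing $\|z-Z_\delta(f-Q)\|_N^2$ over $\mathcal F$ gives a learner with edge $1$ and $G=|\mathcal F|$. Achieving a fraction $\kappa$ of the best reduction from $\|z\|_N^2$ gives edge $\kappa$.*

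*(b) Suppose instead that we can solve weighted classification problems: given $u$ and real weights $c_i$, find $f\in\mathcal F$ maximizing $\sum_i c_i\mathbf 1[f(s_i,a_i)>u]$. Then the guarantee of Theorem 3.4 is attained with a number of calls and samples polynomial in $H$, $C$, $1/\epsilon$ and $\log(|\mathcal F|/\eta)$.*

**Proof:** (a) If (3) holds for some $f$, the returned feature satisfies $2\langle z,\phi\rangle_N\ge2\kappa\alpha^2+\|\phi\|_N^2$. The right side is at least $2\kappa\alpha^2$ and at least $2\kappa\alpha\|\phi\|_N$. So the score is at least $\kappa\alpha$.

(b) Let $\xi=\alpha^2/(2H)$, and let $U$ be the set of multiples of $\xi$ in $[0,H]$. Let $\mathcal G(Q,\delta)$ consist of

$$\delta\,\mathbf 1[Q+\delta<u<f]\quad\text{and}\quad-\delta\,\mathbf 1[f\le u<Q-\delta]\qquad(f\in\mathcal F,\ u\in U).$$

Each keeps $Q+\phi$ in $[0,H]$, and $2|U|\le4H/\xi$ classification calls find the member maximizing $\langle z,\phi\rangle_N$.

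Suppose that (3) holds for $f$, so $\langle z,Z_\delta(f-Q)\rangle_N\ge\alpha^2$. The sum of the $2|U|$ features belonging to $f$, multiplied by $\xi/\delta$, is within $\xi$ of $Z_\delta(f-Q)$ everywhere. Since $|z_i|\le H$, its inner product with $z$ is at least $\alpha^2/2$. One of these features therefore has $\langle z,\phi\rangle_N\ge\delta\alpha^2/(8H)$. Every member has $|\phi|_\alpha\le\delta$, so the learner has edge $\alpha_J/(8H)$. ∎

### 3.3. Comparison with Fitted Value Iteration

With $\delta=0$, a least-squares fit and $w=1$, one update replaces $Q$ by the member of $\mathcal F$ that best fits the backup. This is fitted value iteration, which can diverge on a two-state chain even when $\mathcal F$ contains the true value function (Tsitsiklis & Van Roy, 1996). Its standard guarantees require $\mathcal F$ to be nearly closed under $T$ (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Enlarging a class can destroy closure. It cannot destroy the approximation hypothesis of Theorem 3.4.

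### 3.4. Comparison with Tournament Methods

Xie and Jiang (2021) introduced the idea of testing a candidate's Bellman error against functions built from that candidate and another member of $\mathcal F$. Our features are tests of this kind. When a candidate fails a test, we use the test to repair it, which removes the need to enumerate candidates. Their sample bound scales as $\epsilon^{-4}$ and measures the distance from $Q^*$ to $\mathcal F$ in maximum norm. Ours scales as $\epsilon^{-2}$ and measures that distance under $\mu$. We have not optimized the powers of $H$ and $C$.

Other ways to avoid closure under $T$ use a realizable class of density ratios (Zhan et al., 2022), simulator resets (Mhammedi et al., 2024), or linear realizability of every policy's value (Zheng, 2026). Li and Jiang (2026) treat the evaluation of a fixed policy.

### 3.5. Comparison with Boosting

Within a phase, the decrease in squared residual is the usual argument for matching pursuit and gradient boosting (Mallat & Zhang, 1993; Friedman, 2001). Tests that depend on the current predictor are central to multicalibration (Hébert-Johnson et al., 2018). Support vector regression also has an insensitive zone (Vapnik et al., 1997), but places it around the label, which keeps the loss convex. Our zone surrounds the current estimate, and its width tracks the error of the backup.

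## 4. Hardness Results

We now ask whether a perfect basis would make the learner unnecessary. In the *linear problem*, an algorithm is given $C$, a list of $d$ binary features, a state $s_0$ with $\mu(s_0,a)\ge1/C$ for all $a$, and access to samples. It is promised that Eq. (1) holds and that $Q^*$ is a linear combination of the features with weights in $[-C,C]$. With probability at least $2/3$, it must name an action whose $Q^*$-value at $s_0$ is within $1/40$ of the best.

Polynomially many samples suffice for this problem. Apply Corollary 3.5 with $\epsilon=1/(80\sqrt C)$ to a fine grid of weight vectors, truncating the functions to $[0,H]$.

In the *$k$-sparse parity problem*, $S\subseteq\{1\ldots n\}$ is an unknown set of size $k$. An example consists of a uniform string $\tilde x\in\{0,1\}^n$ and the label $y=\prod_{i\in S}(2\tilde x_i-1)$, flipped with probability $1/4$. The goal is to find $S$. Time $n^{0.8k}$ suffices for large fixed $k$ (Valiant, 2015), and it is a standard conjecture that time $n^{\Omega(k)}$ is necessary.

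**Theorem 4.1** *Fix $k\ge2$ and $c\ge1$. Suppose that the linear problem with $\gamma=1/2$ and $100^k$ actions can be solved in time $O((dC)^c)$. Then the $k$-sparse parity problem can be solved in time $n^{O(c\sqrt k)}$, with an absolute constant in the exponent. It is enough to solve instances in which $C$ and the number of nonzero weights are $O_k(\log^2d)$.*

Under the conjecture, no algorithm for the linear problem runs in time polynomial in $d$ and $C$. This rules out any polynomial-time method assembled from least squares, linear fixed points, convex programs, or greedy selection among the given features. It also means that the learner of Section 3 cannot be efficient for every linear class.

The proof hides the value of a state in a conjunction, and then stacks copies of this construction so that a negligible signal doubles at each layer. Kane et al. (2022) proved hardness for linear $Q^*$ without a coverage assumption. Golowich et al. (2024) used noisy parities to separate exploration from regression. Here no exploration is needed. We use the Chebyshev approximation of a conjunction from Nisan and Szegedy (1994); Daniely (2016) makes a related use of polynomial features.

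### 4.1. A Hidden Conjunction

Let $p=1/100$, $m=p^{-k}$ and $D=\lceil10\sqrt k\rceil$. Let $\nu$ be the distribution on $\{0,1\}^n$ with independent bits of mean $p$. With $\mathsf T_D$ denoting the Chebyshev polynomial of degree $D$, define

$$h(x)=\prod_{i\in S}\frac{x_i-p}{1-p},\qquad q(x)=\frac{\mathsf T_D\big(\sum_{i\in S}x_i/(k-1)\big)}{\mathsf T_D\big(k/(k-1)\big)}.$$

Since $h$ has mean zero under $\nu$ and $|h|\le1$, each sign $\tau=\pm1$ defines a distribution $\nu_\tau=(1+\tau h/2)\nu$. Define $v$ and $\Delta$ by

$$\mathbb E\max_{a\le m}q(x^a)=v+\tau\Delta,\qquad x^1\ldots x^m\text{ drawn independently from }\nu_\tau. \tag{9}$$

These two numbers depend only on $k$.

**Lemma 4.2** *We have $|q-h|\le3p$ and $\Delta\ge1/8$. Moreover, without knowing $S$, one can convert a parity example into a pair $(x,y)$ with $x\sim\nu$ and $\mathbb E[y|x]=h(x)/2$. The conditional law of $x$ given $y=\tau$ is $\nu_\tau$.*

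**Proof:** Call $x$ *full* if $x_i=1$ for all $i\in S$. On full strings, $q=h=1$. On other strings, $|h|\le p/(1-p)$ and the numerator of $q$ has magnitude at most $1$. The denominator of $q$ is at least $1/p$, because $\mathsf T_D(1+u)\ge1+D^2u$ for $u\ge0$. So $|q|\le p$ on these strings, which proves the first claim.

Under $\nu_\tau$, a string is full with probability $(1+\tau/2)/m$. The probability that none of $m$ strings is full is at most $e^{-3/2}$ for $\tau=1$, and at least $1/2$ for $\tau=-1$. The maximum in (9) is within $p$ of the indicator that some string is full. Thus $2\Delta\ge1/2-e^{-3/2}-2p>1/4$.

To convert an example, keep each $1$ of $\tilde x$ independently with probability $2p$, and set all other bits to $0$. Then $x\sim\nu$ and $\mathbb E[2\tilde x_i-1\mid x_i]=(x_i-p)/(1-p)$. Independence across coordinates gives $\mathbb E[y|x]=h(x)/2$. Bayes' rule gives the conditional law. ∎

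### 4.2. A Layered MDP

Let $L=\lceil\log_2^2n\rceil$ and $\lambda_\ell=2^{-\ell-1}$. Choose a secret sign $\beta$ and secret $k$-element sets $S_1\ldots S_L$. Write $h_\ell$, $q_\ell$ and $\nu_{\ell,\tau}$ for the objects defined by $S_\ell$.

The states are $s_0$, an absorbing sink, and the tuples $(\ell,x^1\ldots x^m)$ with $1\le\ell\le L$. To *enter layer $\ell$ with sign $\tau$* means to draw the $m$ strings independently from $\nu_{\ell,\tau}$. Rewards take values in $\{0,1\}$ and are conditionally independent of next states. The dynamics are as follows.

- At $s_0$ and at the sink, the mean reward is $1/2$. From $s_0$, action $1$ enters layer $1$ with sign $\beta$. Every other action enters it with sign $-\beta$.
- In layer $\ell<L$, action $a$ has mean reward $1/2+\lambda_\ell h_\ell(x^a)$. It enters layer $\ell+1$ with a random sign of mean $4(q_\ell-h_\ell)(x^a)/\Delta$. By Lemma 4.2, this mean lies in $[-1,1]$.
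- In layer $L$, action $a$ has mean reward $1/2+\lambda_Lq_L(x^a)$ and leads to the sink.

To sample from $\mu$, choose a uniform action $a$, and choose uniformly among $s_0$, the sink and the $L$ layers. In layer $\ell$, draw $x^a$ from $\nu$. Draw the other strings independently from $\nu_{\ell,\tau}$, using one uniform sign $\tau$. Signs are not recorded in the data.

For each layer and each set $I$ of at most $D$ coordinates, there is a feature equal to $\prod_{i\in I}x_i^a$ in that layer and $0$ elsewhere. Three more features indicate the sink, the pair $(s_0,1)$, and the other pairs at $s_0$. These features do not depend on the secrets, and $n\le d\le L(n+1)^D+3$.

**Lemma 4.3** *With $\gamma=1/2$, this is an instance of the linear problem with $C=3m(L+2)$ and at most $2^kL+3$ nonzero weights. Any correct answer reveals $\beta$.*

**Proof:** We claim that $Q^*=c_\ell+\lambda_\ell q_\ell(x^a)$ in layer $\ell$, for constants $c_\ell$. This holds in layer $L$ with $c_L=1$. If it holds in layer $\ell+1$, then by (9) the value of action $a$ in layer $\ell$ is

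$$\tfrac12+\lambda_\ell h_\ell(x^a)+\tfrac12\Big(c_{\ell+1}+\lambda_{\ell+1}v+4\lambda_{\ell+1}(q_\ell-h_\ell)(x^a)\Big).$$

Since $2\lambda_{\ell+1}=\lambda_\ell$, the terms in $h_\ell$ cancel, proving the claim.

Within a layer, $Q^*$ is thus a polynomial of degree at most $D$ in $k$ bits, with values in $[0,2]$. Its multilinear form has at most $2^k$ coefficients. By inclusion–exclusion, each has magnitude at most $2^{k+1}\le C$.

For a state $s'=(\ell,x^1\ldots x^m)$ and any action $a'$,

$$P(s'|s,a)\le\sum_\tau\prod_j\nu_{\ell,\tau}(x^j)\le\tfrac32\,\nu(x^{a'})\sum_\tau\prod_{j\ne a'}\nu_{\ell,\tau}(x^j)=3m(L+2)\,\mu(s',a').$$

Every pair at $s_0$ or the sink has probability $1/(m(L+2))\ge1/C$. So Eq. (1) holds.

Finally, for $a\ne1$, we have $Q^*(s_0,1)-Q^*(s_0,a)=\beta\Delta/4$, which has magnitude at least $1/32$. A correct answer is action $1$ exactly when $\beta=1$. ∎

### 4.3. The Reduction

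The transitions out of a layer depend on its secret in a way that parity examples do not let us simulate. We avoid this by removing the secrets from the last layer to the first.

**Proof of Theorem 4.1:** Choose $\beta$ and $S_1\ldots S_L$ independently and uniformly. Stop the assumed algorithm at its time bound, so that it reads at most $N=n^{cD+o(1)}$ samples, and interpret its answer as a guess of $\beta$.

Let $\mathcal D_L$ be the sample distribution above, except that the mean reward in layer $L$ is $1/2+\lambda_Lh_L(x^a)$. This changes the law of $N$ samples by at most $N\lambda_L=o(1)$ in total variation. For $0\le j<L$, obtain $\mathcal D_j$ from $\mathcal D_L$ by replacing $h_\ell$ with $0$ in the rewards and in $\nu_{\ell,\pm1}$, for every $\ell>j$.

Let $P_j$ be the probability of guessing $\beta$ from samples of $\mathcal D_j$. Lemma 4.3 gives $P_L\ge2/3-o(1)$. The distribution $\mathcal D_0$ does not depend on $\beta$, so $P_0=1/2$.

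Suppose we have a source that produces either parity examples for a uniform secret $S$, or uniform strings with independent uniform labels. Choose $j$ uniformly from $1\ldots L$. Choose $\beta$ and $S_1\ldots S_{j-1}$ ourselves, and let $S$ play the role of $S_j$. In $\mathcal D_j$, this secret enters in three places.

1. *Strings from $\nu_{j,\tau}$, for a sign $\tau$ that we know.* Convert examples as in Lemma 4.2 until one has label $\tau$. Allowing $n$ attempts gives failure probability $2^{-n}$.
2. *The chosen action's string and reward in layer $j$.* Convert one example to $(x,y)$. Use $x$ as the string, and draw a reward with mean $1/2+2\lambda_jy$. Given $x$, the reward has mean $1/2+\lambda_jh_j(x)$, as required.
3. *The sign of a transition out of layer $j$.* We do not need this sign. If $j<L$, the next layer's strings have law $\nu$ for either sign. If $j=L$, the next state is the sink.

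Everything else can be sampled from the secrets we chose. Up to exponentially small error, a parity source therefore yields $\mathcal D_j$. A source with independent labels yields strings from $\nu$ and fair rewards in layer $j$, which is $\mathcal D_{j-1}$.

Run the algorithm on these samples and accept if it guesses $\beta$. For large $n$, the acceptance probabilities for the two sources differ by at least

$$\frac{P_L-P_0}{L}-o(1/L)\ge\frac1{7L}.$$

A random permutation of the coordinates makes any fixed secret uniform, and we can simulate the source with independent labels ourselves. Thus $O(L^2\log n)$ runs, each with a fresh permutation, distinguish the two sources with error at most $n^{-2}$.

To recover $S$, replace coordinate $i$ of every example by a fresh random bit. The labels become independent of the strings if $i\in S$, and the distribution is unchanged otherwise. Testing each coordinate finds $S$ with probability at least $1-1/n$, in total time $n^{O(c\sqrt k)}$. ∎

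## 5. Future Work

Our results are theoretical, and we have not tested the procedure experimentally. A dead zone is easy to attach to a differentiable approximator, but its gradient vanishes inside the zone. Whether ordinary training achieves a useful edge is an empirical question. The procedure also uses $C$ and an accuracy level compatible with the approximation error. Choosing the widths from the data would be preferable.

Theorem 4.1 is conditional, and the exponent that it forces grows with the number of actions. It does not settle the linear problem with two actions. It would also be useful to identify natural data distributions for which dead-zone fitting of a linear class is tractable.

## 6. Conclusion

Under pushforward concentrability, features generated from TD errors solve the batch control problem with polynomially many supervised learning calls, provided that the learner's class approximates $Q^*$. The learner need not represent the Bellman error. Assuming that sparse noisy parities are hard, placing $Q^*$ in the span of a basis does not by itself make control tractable, so efficient convex fitting cannot provide the same guarantee.

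## References

Chen, J., & Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *International Conference on Machine Learning*.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *ACM Symposium on Theory of Computing*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., & Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *Conference on Learning Theory*.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, *29*, 1189–1232.

Geramifard, A., Walsh, T. J., Roy, N., & How, J. P. (2013). Batch-iFDD for representation expansion in large MDPs. *Conference on Uncertainty in Artificial Intelligence*.

Golowich, N., Moitra, A., & Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *IEEE Symposium on Foundations of Computer Science*.

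Hébert-Johnson, Ú., Kim, M. P., Reingold, O., & Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Kane, D., Liu, S., Lovett, S., & Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *Conference on Learning Theory*.

Keller, P., Mannor, S., & Precup, D. (2006). Automatic basis function construction for approximate dynamic programming and reinforcement learning. *International Conference on Machine Learning*.

Li, X., & Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Mallat, S. G., & Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, *41*, 3397–3415.

Mhammedi, Z., Foster, D. J., & Rakhlin, A. (2024). The power of resets in online reinforcement learning. *Advances in Neural Information Processing Systems 37*.

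Munos, R. (2003). Error bounds for approximate policy iteration. *International Conference on Machine Learning*.

Munos, R., & Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, *9*, 815–857.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, *4*, 301–313.

Parr, R., Painter-Wakefield, C., Li, L., & Littman, M. (2007). Analyzing feature generation for value-function approximation. *International Conference on Machine Learning*.

Tosatto, S., Pirotta, M., D'Eramo, C., & Restelli, M. (2017). Boosted fitted Q-iteration. *International Conference on Machine Learning*.

Tsitsiklis, J. N., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*, 59–94.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, *62*(2).

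Vapnik, V., Golowich, S., & Smola, A. (1997). Support vector method for function approximation, regression estimation, and signal processing. *Advances in Neural Information Processing Systems 9*.

Xia, E., & Wainwright, M. J. (2022). Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377.

Xie, T., & Jiang, N. (2021). Batch value-function approximation with only realizability. *International Conference on Machine Learning*.

Zhan, W., Huang, B., Huang, A., Jiang, N., & Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *Conference on Learning Theory*.

Zheng, Z. (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
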